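# Complexity of hyperconcepts at typical margins

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hyperconcept records the samples of size $m$, in a domain of $n$ points, on which a hypothesis attains a prescribed margin. Ratsaby stated a bound on the logarithm of the number of hyperconcepts that is polylogarithmic in $n$ for a fixed margin, range and fat-shattering dimension. We show that this bound is false. We then let the margin run over $[\gamma,2\gamma]$ and allow each hypothesis to be disregarded on a fraction $0<\delta\le 1/2$ of that interval. For every fat-shattering function and every $m<n$, we determine the resulting worst-case complexity, up to absolute constants in the bound and in the scale. For $m\le n/2$, every symmetric convex class attains this order once offsets are attached to its points. For the unit ball of $\ell_2$, with $m\le n/2$ and fixed $\delta$ and $\gamma\le 1/16$, the order is $n^{2/3}$.

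*Keywords:* Large-margin samples; Hyperconcepts; Fat-shattering dimension; Lower bounds

## 1. Introduction

Much of learning theory rests on counting the patterns that a class of functions produces on a finite set. For binary functions the count is controlled by the VC-dimension. For real-valued functions the fat-shattering dimension controls an approximate count, namely the size of a cover [2]. Approximate counts suffice for margin-based error bounds.

Ratsaby [8] asked for an exact count. He associated with each hypothesis the set of samples on which it has a large margin, and took the logarithm of the number of these sets as their complexity. His main theorem bounds this complexity by means of the fat-shattering dimension at a single scale. He concluded that the complexity falls as the margin grows, and asked for a better bound at small margins.

That theorem does not hold, because arbitrarily small oscillations around the margin produce different sets of samples. The simplest counterexample is tuned to one value of the margin, so one may hope that the bound survives for most values. We show that it does not, even for linear functions on a Hilbert ball. Our main results (Theorems 3 and 4) give lower bounds at typical margins that involve all the finer scales, together with an upper bound showing that they have the right order.

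The next section fixes the notation.

## 2. Basic notations and definitions

Throughout, $|X|=n$, $1\le m<n$ and $k=n-m$. The set of $m$-subsets of $X$ is $\mathbb S$. Hypothesis classes are nonempty, $c$ and $C$ denote positive absolute constants, and $\operatorname{sgn}(0)=+1$. We use the standard estimate
$$\binom N{\le\alpha N}:=\sum_{i\le \alpha N}\binom Ni\le(e/\alpha)^{\alpha N},\qquad 0<\alpha\le1 .$$

A class $\mathcal F$ of real functions *$\varepsilon$-shatters* a finite set $A$ if there is $r\in\mathbb R^A$ such that, for every $\sigma\in\{\pm1\}^A$, some $f\in\mathcal F$ satisfies $\sigma(x)(f(x)-r(x))\ge\varepsilon$ on $A$. The supremum of the sizes of such sets is $\operatorname{fat}_\varepsilon(\mathcal F)$. Requiring only $\operatorname{sgn}(f-r)=\sigma$ defines the *pseudo-dimension*. A *profile* is a non-increasing function $v:(0,\infty)\to\{0,1,\dots,\infty\}$.

A set of functions is *$\rho$-separated on $A$* if any two of its members differ by at least $\rho$ at some point of $A$. Restriction to $A$ is written $f|_A$ or $\mathcal F|_A$. A class is *symmetric* if $\mathcal F=-\mathcal F$.

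We put the classification threshold at zero, so the *margin* of $h$ on $S$ is $d_S(h)=\min_{x\in S}|h(x)|$. In [8] the range is $[0,B]$ and the threshold is $B/2$. Truncating to $[-B/2,B/2]$ and adding $B/2$ increases no dimension and preserves the condition $d_S(h)\ge\beta$ for $\beta\le B/2$. Our examples therefore transfer to that setting whenever $B\ge4\gamma$.

## 3. Overview of the known bounds

The usual tool for problems of this kind is a cover in the supremum norm. Alon et al. [2] bounded its logarithmic size using the fat-shattering dimension and a factor $\log^2 n$. Rudelson and Vershynin [10] lowered the exponent to any number above one, at a cost in scale. Aiyer et al. [1] reached the optimal scale, where the exponent two is essentially necessary. At a coarser scale they obtained a single logarithm, with a constant depending on the dimension. See [4] for recent bounds in other norms.

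A cover leaves the points near a threshold undecided, and its logarithmic factors would be too large for our purpose. We count shattered sets instead, using the following result of Pajor [7].

**Theorem 1.** *A class of binary functions on a finite set has at most as many members as it has shattered sets.*

A *partial* binary function may be undefined at some points. A class of partial functions shatters a set if every binary pattern on that set is realized by a member defined throughout it. The next statement is what the proof of the quasipolynomial Sauer lemma of Alon, Hanneke, Holzman and Moran [3] gives. We repeat their argument because we need this form.

**Theorem 2.** *Let $\mathcal P$ be a class of partial binary functions on $N$ points that shatters no set of size $d+1$. Put $M=\log_2\binom N{\le d}$. There is a set of at most $\binom N{\le M}$ total functions that contains an extension of every member of $\mathcal P$.*

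**Proof.** Let $s(\cdot)$ count shattered sets, with $s(\emptyset)=0$. If $\mathcal Q_0,\mathcal Q_1$ are the subclasses of $\mathcal Q$ with value $0,1$ at $y$, then $s(\mathcal Q)\ge s(\mathcal Q_0)+s(\mathcal Q_1)$. Indeed, neither subclass shatters a set containing $y$, and if both shatter $A$ then $\mathcal Q$ shatters $A\cup\{y\}$.

Given $p\in\mathcal P$, start with $\mathcal Q=\mathcal P$ and scan the points in a fixed order. Output the value $b$ with the larger $s(\mathcal Q_b)$, choosing $0$ in a tie. If $p$ has the value $1-b$, correct the output and replace $\mathcal Q$ by $\mathcal Q_{1-b}$. Each correction at least halves $s(\mathcal Q)$, which stays positive, so there are at most $M$ corrections. Their positions determine the output, and the output extends $p$. □

## 4. Hyperconcepts at typical margins

Following [8], the *hyperconcept* of $h$ at margin $\beta>0$ is the indicator $h'_\beta$ of $\{S\in\mathbb S:d_S(h)\ge\beta\}$, and $\mathcal H'_\beta=\{h'_\beta:h\in\mathcal H\}$. A variant for binary functions on an interval is studied in [9]. Define the *error set*
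$$E_\beta(h)=\{x\in X:|h(x)|<\beta\}.$$
If $|E_\beta(h)|>k$ then $h'_\beta=0$. Otherwise the samples accepted by $h'_\beta$ have union $X\setminus E_\beta(h)$. Thus nonzero hyperconcepts correspond bijectively to error sets of size at most $k$.

For $[0,B]$-valued classes with $1\le\operatorname{fat}_{\gamma/2}(\mathcal H)\le k$, it is stated in [8, Theorem 3] that
$$\log|\mathcal H'_\gamma|\le d\,\log\frac{8eBk}{\gamma d}\,\log\frac{16B^2k}{\gamma^2}+2,\qquad d=\operatorname{fat}_{\gamma/16}(\mathcal H).\tag{1}$$

To see that this fails, let $\mathcal H$ consist of the constant $-\gamma$ and the functions $h_E=\gamma-\frac{\gamma}{16}\mathbb I_E$, $E\subseteq X$. Let $\gamma/16\le\varepsilon\le\gamma$. Single points are $\varepsilon$-shattered. At any point of an $\varepsilon$-shattered set, only the constant can take the low value, so $\operatorname{fat}_\varepsilon(\mathcal H)=1$. But $E_\gamma(h_E)=E$. For $n=2m$ we get $|\mathcal H'_\gamma|\ge2^{n-1}$, while the right side of (1) is $O(\log^2n)$. In the proof in [8], equations (12) and (13) call for a packing number at scale $\gamma$, whereas (16) bounds the one at scale $8\gamma$.

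We therefore allow each hypothesis some exceptional margins. Fix $\gamma>0$ and $0<\delta\le1/2$, and put
$$\tau=\delta\gamma .$$
A *dictionary* for $\mathcal H$ assigns to every $\beta\in[\gamma,2\gamma]$ a set $\mathcal D_\beta$ of binary functions on $\mathbb S$. For each $h\in\mathcal H$ we require $h'_\beta\in\mathcal D_\beta$ for all $\beta$ outside a set of Lebesgue measure at most $\tau$, which may depend on $h$. The *complexity at typical margins* is
$$\kappa_{\gamma,\delta}(\mathcal H)=\min_{\mathcal D}\ \max_{\beta}\ \ln|\mathcal D_\beta| .$$
It is at most $\max_\beta\ln|\mathcal H'_\beta|$, so lower bounds on it apply to the original count as well.

For a profile $v$ and $\theta>0$ let
$$\Sigma_v(\theta)=\sum_{s=1}^k\min\Big\{1,\frac{v(\theta s/k)}s\Big\},\qquad 
\Psi_v(\theta)=\Sigma_v(\theta)+\min\{k,v(\theta)\}\ln\frac nk .$$

**Theorem 3.** *For every profile $v$ and all $1\le m<n$, $\gamma>0$ and $0<\delta\le1/2$,*
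$$c\,\Psi_v(\tau)-1\ \le\ \max_{\mathcal H}\kappa_{\gamma,\delta}(\mathcal H)\ \le\ C\big(\Psi_v(\tau/16)+1\big).$$
*The maximum is over all classes on $n$ points with $\operatorname{fat}_\varepsilon(\mathcal H)\le v(\varepsilon)$ for every $\varepsilon>0$.*

The term $\Sigma_v$ does not require a specially designed class. For a class $\mathcal F$ on $\Omega$ and a finite $X\subset\Omega\times\mathbb R$, let $\mathcal F_X$ consist of the functions $(\omega,r)\mapsto f(\omega)-r$ on $X$, with $f\in\mathcal F$. The values at two points with the same $\omega$ have a constant difference, so such points cannot be shattered together. Hence $\operatorname{fat}_\varepsilon(\mathcal F_X)\le\operatorname{fat}_\varepsilon(\mathcal F)$.

**Theorem 4.** *Let $\mathcal F$ be any symmetric convex class on a nonempty set $\Omega$, and let $v(\varepsilon)=\operatorname{fat}_\varepsilon(\mathcal F)$. For all $1\le m<n$, $\gamma>0$ and $0<\delta\le 1/2$, there is an $n$-point set $X\subset\Omega\times\mathbb R$ with*
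$$\kappa_{\gamma,\delta}(\mathcal F_X)\ge c\,\Sigma_v(\tau)-1 .$$
*If $m\le n/2$, then every $n$-point set $X$ satisfies $\kappa_{\gamma,\delta}(\mathcal F_X)\le C(\Sigma_v(\tau)+1)$.*

For the class underlying support vector machines, these results take the following form.

**Corollary 1.** *Let $1\le m<n$, $0<\gamma\le1/16$ and $0<\delta\le 1/2$. Let $\mathcal H=\{\langle w,\cdot\rangle:\|w\|\le1\}$ act on an $n$-point subset $X$ of the unit ball of $\ell_2$. Up to absolute constant factors, $1+\max_X\kappa_{\gamma,\delta}(\mathcal H)$ equals*
$$\min\big\{k,(k/\tau)^{2/3}\big\}+\min\{k,\tau^{-2}\}\ln(n/k).$$

For $m\le n/2$ and fixed $\gamma,\delta$ this has order $n^{2/3}$, where (1) would give $O(\log^2n)$.

If no exceptional margins are allowed, the pseudo-dimension still controls the count. The upper bound below is the three-valued case of the bound of Haussler and Long [5]. Hyperconcepts forget the signs of the hypotheses, yet they attain it asymptotically.

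**Theorem 5.** *A class of pseudo-dimension at most $d$ satisfies $|\mathcal H'_\gamma|\le\sum_{i\le d}2^i\binom ni$. For fixed $d\ge1$ and $n\to\infty$, the maximum of $|\mathcal H'_\gamma|$ over such classes is $(2^d+o(1))\binom nd$, uniformly in $\gamma>0$ and $1\le m\le n-2d$.*

## 5. Proof of the lower bounds

We use two properties of $\Sigma_v$. For every integer $L\ge1$,
$$\min\{k,v(\theta)\}\ \le\ \Sigma_v(\theta)\ \le\ L+L\sum_{1\le s\le k/L}\min\Big\{1,\frac{v(L\theta s/k)}s\Big\}.\tag{2}$$
The first holds because each summand of $\Sigma_v(\theta)$ is at least $\min\{1,v(\theta)/k\}$. For the second, group the indices $s$ according to $\lfloor s/L\rfloor$.

Suppose a finite set $U\subseteq\mathcal H$ has pairwise distinct hyperconcepts at every $\beta\in(\gamma,\gamma+2\tau]$. For any dictionary, averaging gives a $\beta$ in this interval that is exceptional for at most half of $U$. Hence
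$$\kappa_{\gamma,\delta}(\mathcal H)\ge\ln(|U|/2).\tag{3}$$

To construct $U$ we find many separated functions inside one cube of radius $\tau$. The first step produces separated functions that vanish on prescribed coordinates.

**Claim 1.** *Let $I$ be finite and let $K\subset\mathbb R^I$ be compact, convex and symmetric. Let $A,J\subseteq I$ satisfy $|A|=t$, $|J|\le t/2$ and $K|_A\supseteq[-\varepsilon,\varepsilon]^A$. For every $\rho>0$, there are at least $(\varepsilon/(27\rho))^{t/2}$ elements of $K$ that vanish on $J$ and are $\rho$-separated on $A$.*

**Proof.** Put $\lambda=\rho/\varepsilon$. If $\lambda>1$, take $\{0\}$. Otherwise let
$$K_0=\{f\in K:|f|\le\varepsilon\text{ on }A\},\qquad Y=K_0|_J .$$
Lifting a grid from $[-\varepsilon,\varepsilon]^A$ gives at least $(3\lambda)^{-t}$ elements of $K_0$ that are $5\rho$-separated on $A$. By the usual volume argument in its linear span, $Y$ is covered by at most $(3/\lambda)^{t/2}$ sets $y+\lambda Y$ with $y\in Y$.

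So for some $f_0\in K_0$, at least $(27\lambda)^{-t/2}$ of the lifted elements $f$ satisfy $f|_J\in f_0|_J+\lambda Y$. For each of them choose $g_f\in K_0$ with $f-f_0-\lambda g_f=0$ on $J$. The vectors $(f-f_0-\lambda g_f)/3$ lie in $K$. Since $|\lambda g_f|\le\rho$ on $A$, they are $\rho$-separated there. □

The next claim combines different scales. It uses volumes of coordinate projections, whose connection with shattering is central to [10]. Choosing a projection of maximal normalized volume pays for the restriction to a single cube.

**Claim 2.** *Let $\mathcal F$ be symmetric and convex, and let $q=4^p$. Suppose that $0<\eta\le\varepsilon_i\le\tau$ and $\operatorname{fat}_{\varepsilon_i}(\mathcal F)\ge4^i$ for $0\le i\le p$. Then there are $I\subseteq\Omega$ with $1\le|I|\le2q$, a vector $z\in\mathcal F|_I$, and a finite $U\subseteq\mathcal F$ that is $\eta$-separated on $I$, such that $|f-z|\le\tau$ on $I$ for all $f\in U$ and*
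$$\ln|U|\ge\frac18\sum_{i=0}^p4^i\ln\frac{\varepsilon_i}\eta-7q .$$

**Proof.** Choose an $\varepsilon_i$-shattered set $A_i$ of size $4^i$, and put $I=\bigcup_iA_i$, so that $|I|\le4q/3$. Let $K\subseteq\mathcal F|_I$ be the symmetric convex hull of the finitely many functions witnessing these shatterings.

For $u\in\mathbb R^{A_i}$, half the difference of the witnesses for $\operatorname{sgn}u$ and $-\operatorname{sgn}u$ has inner product at least $\varepsilon_i\|u\|_1$ with $u$. Comparing support functions gives $K|_{A_i}\supseteq[-\varepsilon_i,\varepsilon_i]^{A_i}$.

Let $V_J$ be the $|J|$-dimensional volume of $K|_J$, with $V_\emptyset=1$. Choose $J_*\subseteq I$ maximizing $V_J\tau^{-|J|}$, and put $j=|J_*|$. Adding one coordinate segment at a time gives the Steiner formula
$$\operatorname{vol}(K+[0,\tau]^I)=\sum_{J\subseteq I}\tau^{|I|-|J|}V_J .$$
Let $Z$ be a maximal $\tau$-separated subset of $K$. Every point of $K$ is within $\tau$ of $Z$ in the supremum norm. The cubes $z+[0,\tau]^I$, $z\in Z$, have disjoint interiors, so
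$$|Z|\le2^{|I|}V_{J_*}\tau^{-j}.\tag{4}$$

Let $U_*\subseteq K$ be maximal among sets that are $2\eta$-separated on $J_*$. Then $|U_*|\ge V_{J_*}(4\eta)^{-j}$.

Call $i\le p$ *large* if $4^i\ge6j$. For large $i$, the set $J_*\cup A_0\cup\dots\cup A_{i-1}$ has at most $4^i/2$ elements. Put $a_i=2^{i-p-2}$. Claim 1 provides $U_i\subseteq K$ that vanishes on this set and is $(\eta/a_i)$-separated on $A_i$. Consider all sums
$$\tfrac12f_*+\sum_{i\text{ large}}a_if_i,\qquad f_*\in U_*,\ f_i\in U_i .$$
They lie in $K$, because the coefficients add up to at most one. Two sums with different $f_*$ differ by at least $\eta$ on $J_*$. Otherwise they differ by at least $\eta$ on $A_i$, where $i$ is the first index at which the choices differ.

By (4), the number of sums within $\tau$ of a suitable $z\in Z$ is at least
$$8^{-|I|}\Big(\frac\tau\eta\Big)^{j}\prod_{i\text{ large}}\Big(\frac{a_i\varepsilon_i}{27\eta}\Big)^{4^i/2}.$$
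Let $U$ consist of one extension in $\mathcal F$ of each of these sums.

The indices that are not large satisfy $\sum4^i\le8j$. Hence $j\ln(\tau/\eta)$ is at least their contribution to $\frac18\sum4^i\ln(\varepsilon_i/\eta)$. Finally,
$$|I|\ln8+\sum_{i=0}^p\frac{4^i}2\ln\frac{27}{a_i}\le\frac{4q}3\ln8+\frac q2\sum_{l\ge0}4^{-l}\ln(108\cdot2^l)<7q .\qquad\square$$

**The lower bound of Theorem 4.** Let $L=\lceil10e^{64}\rceil$. For $1\le s\le k/L$ put $v_s=v(L\tau s/k)$, and let $\Sigma'=\sum_{s\le k/L}\min\{1,v_s/s\}$. By (2), $\Sigma_v(\tau)\le L+L\Sigma'$. If $\Sigma'=0$ the bound is trivial, so assume $\Sigma'>0$.

Let $s_*$ be the largest index with $v_{s_*}\ge s_*$, and let $q=4^p$ satisfy $q\le s_*<4q$. For $0\le i\le p$, let $s_i$ be the largest index with $v_{s_i}\ge4^i$. Then $s_i\ge s_*$. For $s>s_*$ we have $v_s\le v_{s_*+1}<4q$, so $v_s\le4\sum_{i:\,s\le s_i}4^i$. Therefore
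$$\Sigma'\le4q+4\sum_{i=0}^p4^i\ln(s_i/q).$$
Apply Claim 2 with $\varepsilon_i=L\tau s_i/k$ and $\eta=10q\tau/k$. By the choice of $L$,
$$\ln|U|\ge q+\frac18\sum_{i=0}^p4^i\ln(s_i/q)\ge\Sigma'/32 .\tag{5}$$

For each $\omega\in I$, put into $X$ the *marks*
$$\big(\omega,\ z(\omega)-\gamma-3\tau+l\eta\big),\qquad 1\le l\le\lfloor4\tau/\eta\rfloor+1 .$$
There are at most $2q\cdot5\tau/\eta=k$ marks. Complete $X$ to $n$ points using pairs $(\omega,r)$ with $\omega\in I$ and $3\gamma\le r-z(\omega)\le4\gamma$. For $f\in U$ and $\beta\le2\gamma$, none of the added points is in the error set. These error sets therefore have size at most $k$.

Let $\beta\in(\gamma,\gamma+2\tau]$ and let $f,g\in U$ be distinct, say $g(\omega)\ge f(\omega)+\eta$ with $\omega\in I$. Since
$$z(\omega)-\gamma-3\tau\le f(\omega)-\beta\le z(\omega)-\gamma+\tau,$$
some mark $(\omega,r)$ satisfies $f(\omega)-\beta<r\le f(\omega)-\beta+\eta$. Then
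$$0<f(\omega)-r<\beta\le g(\omega)-r .$$
So the error sets differ, and hence so do the hyperconcepts. By (3) and (5),
$$\kappa_{\gamma,\delta}(\mathcal F_X)\ge\Sigma'/32-\ln2\ge\Sigma_v(\tau)/(32L)-1 .\qquad\square$$

**The lower bound of Theorem 3.** Given $v$, let $T_j=\{0\}\cup\{y\ne0:v(|y|)\ge j\}$ for $j\ge1$. Each $T_j$ is a symmetric interval. It contains two points at distance at least $2\varepsilon$ exactly when $j\le v(\varepsilon)$. Thus $\mathcal F=\prod_jT_j$ is symmetric and convex with $\operatorname{fat}_\varepsilon(\mathcal F)=v(\varepsilon)$. The bound just proved yields an admissible class of complexity at least $c\Sigma_v(\tau)-1$.

For the other term, put $u=\min\{k,v(\tau)\}$ and take the functions
$$h_E=\gamma+2\tau-2\tau\,\mathbb I_E,\qquad E\subseteq X,\ |E|=u .\tag{6}$$
Their fat-shattering dimension is at most $u$ at scales up to $\tau$ and zero at larger scales, so this class is admissible too. For $\beta\in(\gamma,\gamma+2\tau]$ we have $E_\beta(h_E)=E$. By (3), the complexity is at least $\ln\binom nu-1\ge u\ln(n/k)-1$. The better of the two classes gives the result. □

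## 6. Proof of the upper bounds

At a typical margin, a hypothesis has few values close to that margin. We first show that such a condition limits the number of shattered sets.

Let $\mathcal F$ be a nonempty class of real functions on a set $Y$ of $N$ points. Write $\mathcal S_t$ for the family of $t$-subsets shattered by $\operatorname{sgn}\mathcal F=\{\operatorname{sgn}f:f\in\mathcal F\}$.

**Claim 3.** *Suppose every $f\in\mathcal F$ has at most $\phi$ points with $|f(y)|<\varepsilon$. If $t>2000\operatorname{fat}_{\varepsilon/2}(\mathcal F)$, then*
$$t\,|\mathcal S_t|\le16\phi\,|\mathcal S_{t-1}| .$$

**Proof.** Start with $\mathcal T=\mathcal S_t$. Call a $(t-1)$-set *light* if it lies in at most $4\phi$ members of the current $\mathcal T$. As long as some member of $\mathcal T$ has more than $t/4$ light subsets of size $t-1$, delete it and charge one unit to each of these subsets. Only sets in $\mathcal S_{t-1}$ are charged, each at most $4\phi$ times. So at most $16\phi|\mathcal S_{t-1}|/t$ members are deleted, and it suffices to show that the final $\mathcal T$ is empty. Suppose it is not.

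For every shattered set $J$ and every sign pattern on $J$, fix one function in $\mathcal F$ that realizes the pattern. For $I\in\mathcal T$ and $w\in\{+,-,*\}^I$, let $f_w$ be the function fixed for the pattern $w$ on $\{y:w(y)\ne*\}$. Call $y\in I$ a *fault* of $w$ if $w(y)=*$ and $|f_w(y)|<\varepsilon$.

Consider all triples $(I,w,y)$ with $w(y)=*$. In at most a quarter of them, $R=I\setminus\{y\}$ is light. Group the others by $(R,w|_R)$. Within a group, $f_w$ does not change and $y$ runs over more than $4\phi$ distinct points, so at most a quarter of the group are faults. Thus at most half of all the triples are faults. We may therefore fix $I$ for which a uniformly random $w$ has at most $t/6$ faults on average.

Associate with $f\in\mathcal F$ a partial function $p_f$ on $I\times\{+,-\}$. Its value at $(y,\sigma)$ is $1$ if $\sigma f(y)\ge\varepsilon$, is $0$ if $\sigma f(y)\le0$, and is undefined otherwise. The points $(y,+)$ and $(y,-)$ never both have value $1$. So a set shattered by these partial functions projects injectively to $I$, and its projection is $\varepsilon/2$-shattered by $\mathcal F$ with translates $\sigma\varepsilon/2$.

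Theorem 2, applied on these $2t$ points, has
$$M\le\frac{2t}{4000}\log_2(4000e)\le\frac{2t}{250}.$$
It gives a set $\mathcal G$ containing an extension of every $p_f$, with
$$\ln|\mathcal G|\le\frac{2t}{250}\ln(250e)<\frac t{18}.\tag{7}$$

For $g\in\mathcal G$ define a word $u_g\in\{+,-,*\}^I$ by
$$u_g(y)=\begin{cases}-&\text{if }g(y,+)=1,\\ +&\text{if }g(y,+)=0\text{ and }g(y,-)=1,\\ *&\text{otherwise.}\end{cases}$$
Suppose $g$ extends $p_{f_w}$. If $w(y)=-$ then $g(y,+)=0$, and if $w(y)=+$ then $g(y,-)=0$. Hence $w$ and $u_g$ can agree only in the symbol $*$. At such a point both values of $g$ are zero, so $|f_w(y)|<\varepsilon$. Every agreement is therefore a fault.

Let $N_g$ count the agreements of the random word $w$ with $u_g$. We have shown that $\mathbb E\min_gN_g\le t/6$. On the other hand, each $N_g$ is binomial with parameters $t$ and $1/3$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give
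$$\mathbb E\min_gN_g\ge\frac t3-\sqrt{\frac t2\ln|\mathcal G|}>\frac t6$$
by (7). This is a contradiction. □

We now use Claim 3 at all scales. Conditions on the whole distribution of margins are familiar from generalization bounds [6]; here such a condition yields a count of exact sign patterns.

**Claim 4.** *Let $0<\varepsilon_1\le\dots\le\varepsilon_N$ and $v_s=\operatorname{fat}_{\varepsilon_s/2}(\mathcal F)$. Suppose that for every $s$, each $f\in\mathcal F$ has fewer than $s$ points with $|f(y)|<\varepsilon_s$. Then*
$$\ln|\operatorname{sgn}\mathcal F|\le\ln2+4000\sum_{s=1}^N\min\{1,v_s/s\}.$$

**Proof.** For $t\ge1$ let $\phi_t=|\{s:2000v_s\ge t\}|$. Then $t|\mathcal S_t|\le16\phi_t|\mathcal S_{t-1}|$. If $\phi_t<N$, this is Claim 3 with $\varepsilon=\varepsilon_{\phi_t+1}$. If $\phi_t=N$, it follows by double counting. By Theorem 1,
$$|\operatorname{sgn}\mathcal F|\le\sum_{t\ge0}2^{-t}\prod_{j=1}^t\frac{32\phi_j}j\le2\prod_{j\ge1}\max\Big\{1,\frac{32\phi_j}j\Big\}.$$
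The logarithm of the last product is
$$\int_0^N\big|\{j\ge1:j/32\le y\le\phi_j\}\big|\,\frac{dy}y\le\int_0^N\min\Big\{32,\frac{2000\,v_{\lceil y\rceil}}y\Big\}\,dy .$$
The integral over $(s-1,s]$ is at most $4000\min\{1,v_s/s\}$. For $s\ge2$ this uses $y\ge s/2$, and for $s=1$ it uses that $v_1$ is an integer. □

**The upper bound of Theorem 3.** If $v(\tau/16)\ge k$, then $\Psi_v(\tau/16)=k\ln(en/k)$, and the trivial bound $|\mathcal H'_\beta|\le1+\binom n{\le k}$ suffices. Assume $v(\tau/16)<k$, and put
$$\varepsilon_s=\frac\tau8\min\{1,s/k\},\qquad1\le s\le2n .$$

For $h\in\mathcal H$, let $\mu_1\le\dots\le\mu_n$ be the numbers $|h(x)|$, listed with multiplicity. Call $\beta$ *exceptional* for $h$ if

(a) $\mu_{k+1}-\tau/2<\beta\le\mu_{k+1}$, or

(b) for some $s\le k$, the interval $(\beta-\varepsilon_s,\beta+\varepsilon_s)$ contains at least $s$ of $\mu_1,\dots,\mu_k$.

We bound the measure of (b) by the Hardy–Littlewood covering argument. Each interval in (b) has length at most $\tau/(4k)$ times the number of $\mu_1,\dots,\mu_k$ that it contains. A compact subset of the union of these intervals has a finite subcover in which no point is covered three times. Its measure is thus at most $2k\cdot\tau/(4k)=\tau/2$. Hence the exceptional margins of $h$ have measure at most $\tau$ in total.

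Let $\mathcal D_\beta$ consist of $0$ and all $h'_\beta$ for which $\beta$ is not exceptional for $h$. This is a dictionary. Fix $\beta$, and consider such an $h$ with $h'_\beta\ne0$. Then $\beta\le\mu_{k+1}$, and therefore $\beta\le\mu_{k+1}-\tau/2$. On $Y=X\times\{\pm1\}$ define
$$f_h(x,\sigma)=\sigma h(x)-\beta .$$
Its sign pattern determines $E_\beta(h)$. Its values are the numbers $\pm\mu_j-\beta$, and only $\mu_1-\beta,\dots,\mu_k-\beta$ can have absolute value below $\tau/8$. Since (b) fails, the functions $f_h$ satisfy the hypothesis of Claim 4.

The values at $(x,1)$ and $(x,-1)$ have a constant sum, so these two points cannot be shattered together. The fat-shattering dimensions of the class $\{f_h\}$ are therefore bounded by $v$. The sum in Claim 4 is at most
$$\Sigma_v(\tau/16)+v(\tau/16)\ln(2n/k)\le2\Psi_v(\tau/16),$$
where we used the first inequality in (2). Hence $\ln|\mathcal D_\beta|\le\ln3+8000\,\Psi_v(\tau/16)$. □

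**The upper bound of Theorem 4.** If $m\le n/2$ then $\ln(n/k)<1$. By (2),
$$\Psi_v(\tau/16)\le2\Sigma_v(\tau/16)\le32+32\,\Sigma_v(\tau),$$
and Theorem 3 applies to $\mathcal F_X$. □

## 7. Proofs of Corollary 1 and Theorem 5

**Proof of Corollary 1.** If $x_1,\dots,x_t$ are $\varepsilon$-shattered, averaging over the signs gives $t\varepsilon\le\mathbb E\|\sum\sigma_ix_i\|\le\sqrt t$. So $\operatorname{fat}_\varepsilon(\mathcal H)\le\varepsilon^{-2}$. The sum $\sum_{s\le k}\min\{1,k^2/(\tau^2s^3)\}$ has order $\min\{k,(k/\tau)^{2/3}\}$, and Theorem 3 gives the upper bound.

For the lower bound, let $\mathcal F$ be the linear functions of norm at most $1/2$ on the ball of radius $1/2$. Orthogonal points and the preceding estimate show that its profile is $v(\varepsilon)=\lfloor1/(16\varepsilon^2)\rfloor$. This has order $\varepsilon^{-2}$ for $\varepsilon\le\tau$.

The offsets constructed in Section 5 satisfy $|r|\le1/4+4\gamma\le1/2$. The maps
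$$(\omega,r)\mapsto(\omega,-\sqrt2\,r),\qquad w\mapsto(w,1/\sqrt2)$$
realize $\mathcal F_X$ inside the unit ball of $\ell_2\oplus\mathbb R\cong\ell_2$. Theorem 4 gives the first term.

For the second term, take $u=\min\{k,v(\tau)\}$. The class (6) is realized by the points $(e_j,1)/\sqrt2$ and the weights $\sqrt2\,(-2\tau\mathbb I_E,\ \gamma+2\tau)$, all of norm at most one. □

**Proof of Theorem 5.** The set $\{(x,\sigma)\in X\times\{\pm1\}:\sigma h(x)\ge\gamma\}$ determines $h'_\gamma$. A set shattered by this family has distinct first coordinates, and these are pseudo-shattered by $\mathcal H$. For $\sigma=1$ use the translate $\gamma$, and for $\sigma=-1$ use a translate slightly above $-\gamma$. There are at most $\sum_{i\le d}2^i\binom ni$ such sets, so Theorem 1 gives the upper bound.

For the lower bound, take $b=\lfloor\sqrt n\rfloor$ disjoint blocks, each numbered $1,\dots,b$. An *active* pattern on a block is zero on $\{a\}$ or on $\{a,a+1\}$, for some $1\le a<b$. It equals $-\gamma$ before its zeros and $\gamma$ after them. Let $\mathcal H$ consist of the functions that are active on exactly $d$ blocks and equal to $\gamma$ elsewhere.

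The patterns on one block, including the constant $\gamma$, are totally ordered pointwise. A pseudo-shattered set therefore has at most one point in each block, and it has none outside the blocks. Realizing the all-negative pattern on it requires each of its blocks to be active. So the pseudo-dimension is at most $d$.

The error sets are the zero sets. They are distinct and have size at most $2d\le k$. Hence
$$|\mathcal H'_\gamma|=\binom bd(2b-2)^d=(2^d+o(1))\binom nd .\qquad\square$$

## 8. Conclusions

The fat-shattering dimension at one scale does not give the bound (1), even if each hypothesis is disregarded at half of the margins. At typical margins the worst-case complexity is described by $\Psi_v$, which depends on the profile at scales down to the order of $\delta\gamma/(n-m)$. This expression is non-increasing in $\gamma$, so the conclusion of [8] that larger margins reduce complexity survives in this worst-case sense. At a single margin, with only the pseudo-dimension prescribed, the worst case does not depend on $\gamma$, and no better bound is available at small margins.

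We have not optimized the constants or the factor $16$ between the two scales in Theorem 3. Theorem 5 leaves open the leading constant when $d<n-m<2d$.
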